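\documentclass{llncs}

\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{algorithm}

\begin{document}

\title{A Short Proof of Exact Hybrid Covariance Thresholding for Joint Graphical Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper revisits the hybrid thresholding theorem of Tang, Yang, Peng and Xu, which gives a necessary condition and a sufficient condition for the solution of group graphical lasso to be block diagonal, with blocks that may depend on the class. We derive both conditions from one identity for the objective function. Apart from basic linear algebra, the proof needs only elementary estimates for the logarithm and the square root, and the Cauchy--Schwarz inequality. It uses no subgradients, duality, auxiliary optimization problem or uniqueness of the solution. The same identity shows that the necessary condition is also sufficient.
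\end{abstract}

\section{Introduction}

Graphical lasso estimates a sparse precision matrix by penalized maximum likelihood \cite{yuan}. The connected components of its solution can be found in advance by thresholding the empirical covariance matrix \cite{mazumder,witten}, so a large instance often falls apart into small ones. For data in several classes, Danaher et al.\ \cite{danaher} proved such a rule for group graphical lasso. Similar rules are known for fused \cite{yang}, node-based \cite{mohan}, non-convex \cite{zhu} and clustered \cite{wang} penalties. All of them split every class in the same way.

Tang et al.\ \cite{tang} let each class have its own blocks. Their main result consists of a necessary condition and a sufficient condition for such a splitting to be exact (their Theorems 2 and 3). They also give an algorithm that finds the finest splitting allowed by the sufficient condition (their Theorem 4).

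This paper proves all three statements, with no added hypothesis. We compute how the objective changes when off-block entries are added to block diagonal matrices. The change is an explicit term of degree one plus a remainder. The remainder is \emph{positive}, which gives the sufficient condition. It is also \emph{of second order}, which gives the necessary condition.

The ingredients have been used before for blocks shared by all classes. The closest argument is that of Zhu and Barber \cite{zhu}, who separate a perturbation into its block and off-block parts and expand the log-determinant. Deleting off-block entries and applying Fischer's determinant inequality is also a known device; see Ranciati and Roverato \cite[Appendix B.3]{ranciati}. As we recall, the same comparison underlies the sufficient conditions in \cite{mohan,tan}. What we add is an exact identity that settles both directions at once and allows the blocks to vary with the class.

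Tang et al.\ defer their proofs to a supplement that was not available to us. Our claim of simplicity therefore rests on a comparison with the published proofs for shared blocks, which is a special case of their theorem. Section 4 reviews those proofs.

\section{Notation and Definition}

There are $K$ classes, indexed by $\mathcal{K}=\{1,\dots,K\}$, and $p$ variables, indexed by $\mathcal{V}=\{1,\dots,p\}$. A \emph{tuple} $\bm{A}=(\bm{A}^{(1)},\dots,\bm{A}^{(K)})$ consists of $K$ real symmetric $p\times p$ matrices. We write $\bm{A}\succ0$ when all of them are positive definite, and $\bm{A}_{i,j}\in\mathbb{R}^K$ for the vector of their $(i,j)$ entries. The Euclidean norm is $\|\cdot\|$, the sum of absolute values of the entries is $\|\cdot\|_1$, and $x_+=\max(x,0)$. The indicator of a statement $b$ is $\tau(b)$. The tuple of empirical covariance matrices is $\bm{S}$, and $\hat{\bm{\Theta}}$ is any minimizer of the objective in Section 3.

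\textbf{Partition.} A partition for the $K$ classes is a list $\mathcal{P}=(\mathcal{P}^{(1)},\dots,\mathcal{P}^{(K)})$ of partitions of $\mathcal{V}$ into groups. It is \emph{uniform} if they all coincide. Our statements cover uniform and non-uniform partitions alike. Class $k$ \emph{joins} $i$ and $j$ if they lie in one group of $\mathcal{P}^{(k)}$, and \emph{separates} them otherwise. Put
\[
\mathcal{D}_{i,j}=\{k\in\mathcal{K}:\ \text{class $k$ separates $i$ and $j$}\}.
\]
We call $\mathcal{P}$ \emph{finer} than $\mathcal{Q}$, written $\mathcal{P}\preceq\mathcal{Q}$, if for every $k$ each group of $\mathcal{P}^{(k)}$ lies inside a group of $\mathcal{Q}^{(k)}$.

\textbf{Block and off-block tuples.} A tuple $\bm{A}$ is \emph{block diagonal} if $\bm{A}^{(k)}_{i,j}=0$ whenever $k\in\mathcal{D}_{i,j}$. It is \emph{off-block} if $\bm{A}^{(k)}_{i,j}=0$ whenever $k\notin\mathcal{D}_{i,j}$; in particular, its diagonal entries vanish. Throughout,
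\[
\hat{\bm{\Theta}}=\bm{B}+\bm{C},\qquad \bm{B}\ \text{block diagonal},\quad \bm{C}\ \text{off-block}.
\]
The blocks of $\bm{B}^{(k)}$ are principal submatrices of $\hat{\bm{\Theta}}^{(k)}\succ0$, so $\bm{B}\succ0$.

\textbf{Feasible partition.} Following \cite{tang}, $\mathcal{P}$ is \emph{feasible} if, for every $k$, each connected component of the graph of nonzero entries of $\hat{\bm{\Theta}}^{(k)}$ lies inside a group of $\mathcal{P}^{(k)}$. This means that no edge runs between two groups, that is, $\bm{C}=0$.

\section{Joint Graphical Lasso}

Given $\lambda_1,\lambda_2>0$, group graphical lasso minimizes
\begin{equation}\label{objective}
\begin{split}
F(\bm{\Theta})={}&\sum_{k=1}^K\Big(-\log\det\bm{\Theta}^{(k)}+\mathrm{tr}(\bm{S}^{(k)}\bm{\Theta}^{(k)})+\lambda_1\|\bm{\Theta}^{(k)}\|_1\Big)\\
&+2\lambda_2\sum_{i<j}\|\bm{\Theta}_{i,j}\|
\end{split}
\end{equation}
over tuples $\bm{\Theta}\succ0$. We never alter a diagonal entry, so it makes no difference whether the $\ell_1$ penalty includes the diagonal.

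\section{Uniform Thresholding}

Danaher et al.\ \cite{danaher} showed that a uniform partition is feasible exactly when every separated pair passes the \emph{global test}
\begin{equation}\label{global}
\sum_{k=1}^K\big(|\bm{S}^{(k)}_{i,j}|-\lambda_1\big)_+^2\le\lambda_2^2 .
\end{equation}
This is the familiar test for a group of coefficients to vanish in sparse-group lasso \cite{simon}. We use neither result; the theorem on uniform partitions is a special case of Theorems \ref{thm:nec} and \ref{thm:suf} below.

The standard proof of such a rule goes through the Karush--Kuhn--Tucker conditions \cite{danaher,mazumder,witten}. One describes the subdifferential of the penalty and determines when the off-block equations can be solved. One then solves the problem restricted to the blocks, completes its subgradients to a certificate for the full problem, and identifies the result with $\hat{\bm{\Theta}}$ by uniqueness.

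Other arguments address sufficiency. That of \cite{zhu} also starts from a restricted minimizer, and relies on a subgradient hypothesis, a local expansion and convexity. That of \cite{ranciati} treats a single matrix with two blocks and quotes Fischer's inequality. Vu \cite{vu} explains thresholding for a wide family of estimators through a general theory of group invariance and convexity. The proof in Section 6 needs none of these tools.

\section{Non-uniform Thresholding}

In a non-uniform partition, a pair may be separated in some classes and joined in others. The group penalty then couples entries inside the blocks to entries outside them. Following \cite{tang}, define
\[
\bm{Z}^{(k)}_{i,j}=\lambda_1+\lambda_2\,\tau\big(\hat{\bm{\Theta}}^{(l)}_{i,j}=0\ \text{for all}\ l\ne k\big).
\]
The next two statements are Theorems 2 and 3 of \cite{tang}.

\begin{theorem}\label{thm:nec}
If $\mathcal{P}$ is feasible, then every pair $i\neq j$ satisfies
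\begin{equation}\label{nec}
\begin{cases}
\text{the global test \eqref{global}}, & \text{if }\mathcal{D}_{i,j}=\mathcal{K};\\
|\bm{S}^{(k)}_{i,j}|\le\bm{Z}^{(k)}_{i,j}\ \text{ for all }k\in\mathcal{D}_{i,j}, & \text{if }\mathcal{D}_{i,j}\ne\mathcal{K}.
\end{cases}
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:suf}
The partition $\mathcal{P}$ is feasible if every pair $i\neq j$ satisfies
\begin{equation}\label{suf}
\begin{cases}
\text{the global test \eqref{global}}, & \text{if }\mathcal{D}_{i,j}=\mathcal{K};\\
|\bm{S}^{(k)}_{i,j}|\le\lambda_1\ \text{ for all }k\in\mathcal{D}_{i,j}, & \text{if }\mathcal{D}_{i,j}\ne\mathcal{K}.
\end{cases}
\end{equation}
\end{theorem}

Condition \eqref{suf} does not involve $\hat{\bm{\Theta}}$, so it can be enforced before solving the problem. Algorithm \ref{alg} restates the procedure of \cite{tang} for doing so, and the next statement is their Theorem 4.

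\begin{algorithm}[t]
\caption{Hybrid screening, after Tang et al.\ \cite{tang}}\label{alg}
\begin{enumerate}
\item For each $k$, form the graph on $\mathcal{V}$ whose edges are the pairs $i\ne j$ that fail \eqref{global} and have $|\bm{S}^{(k)}_{i,j}|>\lambda_1$. Let $\mathcal{P}^{(k)}$ consist of its connected components.
\item While some class $k$ separates a pair $i,j$ that has $|\bm{S}^{(k)}_{i,j}|>\lambda_1$ and is joined in another class, merge the groups of $i$ and $j$ in $\mathcal{P}^{(k)}$.
\item Return $\mathcal{P}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:alg}
The output of Algorithm \ref{alg} satisfies \eqref{suf}, is feasible, and is finer than every partition that satisfies \eqref{suf}.
\end{theorem}

\section{Proofs}

\subsection{An Exact Criterion}

For $i\ne j$, define a vector $\bm{r}_{i,j}\in\mathbb{R}^K$ and a number $w_{i,j}$ by
\[
\bm{r}^{(k)}_{i,j}=\big(|\bm{S}^{(k)}_{i,j}|-\lambda_1\big)_+\,\tau(k\in\mathcal{D}_{i,j}),
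\qquad
w_{i,j}=\lambda_2\,\tau(\bm{B}_{i,j}=0).
\]

\begin{theorem}\label{thm:exact}
$\mathcal{P}$ is feasible if and only if $\|\bm{r}_{i,j}\|\le w_{i,j}$ for all $i\ne j$.
\end{theorem}

\begin{proof}
\textbf{The identity.} Let $\bm{\Delta}$ be off-block with $\bm{B}+\bm{\Delta}\succ0$. Let $\mu$ run, with multiplicity, over the eigenvalues of the $K$ symmetric matrices $(\bm{B}^{(k)})^{-1/2}\bm{\Delta}^{(k)}(\bm{B}^{(k)})^{-1/2}$. Every $\mu$ exceeds $-1$, and passing from $\bm{B}$ to $\bm{B}+\bm{\Delta}$ changes the log-determinant part of \eqref{objective} by $-\sum_\mu\log(1+\mu)$. The inverse of a block diagonal matrix is block diagonal, so
\[
\sum_\mu\mu=\sum_k\mathrm{tr}\big((\bm{B}^{(k)})^{-1}\bm{\Delta}^{(k)}\big)=0.
\]
Since $\bm{B}$ and $\bm{\Delta}$ have disjoint supports, it follows that
\begin{equation}\label{identity}
\begin{split}
&F(\bm{B}+\bm{\Delta})-F(\bm{B})\\
&\qquad=2\sum_{i<j}\Big[\langle\bm{S}_{i,j},\bm{\Delta}_{i,j}\rangle+\lambda_1\|\bm{\Delta}_{i,j}\|_1+w_{i,j}\|\bm{\Delta}_{i,j}\|\Big]+R(\bm{\Delta}),
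\end{split}
\end{equation}
where
\[
\begin{split}
R(\bm{\Delta})={}&\sum_\mu\big(\mu-\log(1+\mu)\big)\\
&+2\lambda_2\sum_{i<j:\ \bm{B}_{i,j}\ne0}\Big(\sqrt{\|\bm{B}_{i,j}\|^2+\|\bm{\Delta}_{i,j}\|^2}-\|\bm{B}_{i,j}\|\Big).
\end{split}
\]
If $\bm{\Delta}\ne0$, then some $\mu\ne0$. As $\log(1+x)<x$ for nonzero $x>-1$, we then have $R(\bm{\Delta})>0$. Also, $R(t\bm{\Delta})=O(t^2)$ as $t\to0$, term by term.

\textbf{Sufficiency.} Suppose that $\|\bm{r}_{i,j}\|\le w_{i,j}$ for all pairs. By the Cauchy--Schwarz inequality, the bracket in \eqref{identity} is at least
\[
-\sum_k\bm{r}^{(k)}_{i,j}|\bm{\Delta}^{(k)}_{i,j}|+w_{i,j}\|\bm{\Delta}_{i,j}\|
\ \ge\ \big(w_{i,j}-\|\bm{r}_{i,j}\|\big)\|\bm{\Delta}_{i,j}\|\ \ge\ 0.
\]
Taking $\bm{\Delta}=\bm{C}$ gives $0\ge F(\hat{\bm{\Theta}})-F(\bm{B})\ge R(\bm{C})$. Hence $\bm{C}=0$.

\textbf{Necessity.} Suppose that $\hat{\bm{\Theta}}=\bm{B}$, and fix $i<j$. Define an off-block tuple by $\bm{\Delta}^{(k)}_{i,j}=\bm{\Delta}^{(k)}_{j,i}=-\mathrm{sign}(\bm{S}^{(k)}_{i,j})\,\bm{r}^{(k)}_{i,j}$ for each $k$, with all other entries zero. For small $t>0$ we have $\bm{B}+t\bm{\Delta}\succ0$, and \eqref{identity} gives
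\[
0\le F(\bm{B}+t\bm{\Delta})-F(\bm{B})=2t\,\|\bm{r}_{i,j}\|\big(w_{i,j}-\|\bm{r}_{i,j}\|\big)+O(t^2).
\]
This rules out $\|\bm{r}_{i,j}\|>w_{i,j}$. \qed
\end{proof}

\subsection{The Necessary and Sufficient Conditions}

Both conditions can be read off from the criterion. If $\mathcal{D}_{i,j}=\mathcal{K}$, then $\bm{B}_{i,j}=0$, and $\|\bm{r}_{i,j}\|\le w_{i,j}$ is precisely the global test. This accounts for the first lines of \eqref{nec} and \eqref{suf}.

\medskip\noindent\emph{Proof of Theorem \ref{thm:nec}.}
Let $k\in\mathcal{D}_{i,j}$. Since $\hat{\bm{\Theta}}=\bm{B}$ and $\bm{B}^{(k)}_{i,j}=0$, we have $\bm{Z}^{(k)}_{i,j}=\lambda_1+w_{i,j}$. By Theorem \ref{thm:exact}, $|\bm{S}^{(k)}_{i,j}|\le\lambda_1+\|\bm{r}_{i,j}\|\le\bm{Z}^{(k)}_{i,j}$. \qed

\medskip\noindent\emph{Proof of Theorem \ref{thm:suf}.}
The second line of \eqref{suf} says that $\bm{r}_{i,j}=0$. Thus every pair meets the criterion of Theorem \ref{thm:exact}. \qed

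\medskip
This completes the proof of the main result. The same argument gives a converse that is not stated in \cite{tang}.

\begin{theorem}\label{thm:converse}
If every pair $i\ne j$ satisfies \eqref{nec}, then $\mathcal{P}$ is feasible.
\end{theorem}

\begin{proof}
The sufficiency argument needs $\|\bm{r}_{i,j}\|\le w_{i,j}$ only where $\bm{C}_{i,j}\ne0$, since the other brackets vanish at $\bm{\Delta}=\bm{C}$. Take such a pair. If $\mathcal{D}_{i,j}=\mathcal{K}$, the inequality is the global test. Otherwise, choose $k\in\mathcal{D}_{i,j}$ with $\hat{\bm{\Theta}}^{(k)}_{i,j}\ne0$. For every $l\ne k$ we have $\bm{Z}^{(l)}_{i,j}=\lambda_1$, and so $\bm{r}^{(l)}_{i,j}=0$. Therefore
\[
\|\bm{r}_{i,j}\|=\bm{r}^{(k)}_{i,j}\le\bm{Z}^{(k)}_{i,j}-\lambda_1\le w_{i,j}.
\]
The last step holds because $\bm{Z}^{(k)}_{i,j}>\lambda_1$ forces $\bm{B}_{i,j}=0$. \qed
\end{proof}

\subsection{The Screening Algorithm}

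\noindent\emph{Proof of Theorem \ref{thm:alg}.}
The algorithm stops after at most $K(p-1)$ merges, and its stopping rule is the second line of \eqref{suf}. A pair that fails \eqref{global} has $|\bm{S}^{(k)}_{i,j}|>\lambda_1$ for some $k$, so Step 1 joins it in that class. Hence the first line holds as well, and the output is feasible by Theorem \ref{thm:suf}.

Now let $\mathcal{Q}$ satisfy \eqref{suf}. By the second line,
\begin{itemize}
\item[$(*)$] if $|\bm{S}^{(k)}_{i,j}|>\lambda_1$ and some class of $\mathcal{Q}$ joins $i$ and $j$, then $\mathcal{Q}^{(k)}$ joins them.
\end{itemize}
By the first line, every edge of Step 1 is joined in some class of $\mathcal{Q}$. So $(*)$ gives $\mathcal{P}\preceq\mathcal{Q}$ after Step 1. A pair treated in Step 2 is joined in some class of the current $\mathcal{P}$, and hence, inductively, in that class of $\mathcal{Q}$. By $(*)$, the merge preserves $\mathcal{P}\preceq\mathcal{Q}$. \qed

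\section{Conclusion and Discussion}

Both thresholding conditions of Tang et al.\ follow from the identity \eqref{identity}. Optimality of $\hat{\bm{\Theta}}$ enters only through comparison with two explicit competitors: $\bm{B}$ for sufficiency and $\bm{B}+t\bm{\Delta}$ for necessity. The nonnegativity of the first sum in $R$ amounts to Fischer's inequality \cite[Section 7.8]{horn}, and the trace computation is a classical way to prove it. Keeping that sum as an exact remainder is what lets the same computation prove necessity.

The identity also locates the difference between the two conditions. The group penalty charges the off-block entries of a pair at first order only when all of that pair's entries inside the blocks are zero. Condition \eqref{suf} counts on this charge only when every class separates the pair, and so it can be checked from the data. Condition \eqref{nec} and Theorem \ref{thm:exact} are exact, but they refer to the zero pattern of the solution, and so they are not screening rules by themselves.

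\end{document}
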